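# When Is the Second-Order Relaxation of Stochastic Dominance Tight? Thresholds for Budget Allocation with I.I.D. Gaussian Projects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster and Luedtke gave mixed-integer formulations of a multivariate first-order stochastic dominance (FSD) constraint that relax to second-order dominance (SSD). They noticed that their budget allocation instances became easier when projects were added. We ask how many projects it takes for the relaxation to be tight. We answer this for $T$ projects with i.i.d. Gaussian reward vectors in a fixed number $d$ of objectives, $N$ sampled scenarios, and the equal allocation as benchmark, where $T\to\infty$ and $T=o(N/\log N)$. For $d\ge3$, feasible solutions other than the benchmark appear when $T$ has order $N^{1-2/d}$ under SSD, but only at order $N^{1-1/d}$ under FSD. Between these thresholds, none of the improvement promised by the relaxation is attainable. Far above the second threshold, an explicit allocation attains asymptotically all of it, and we determine this improvement including its constant. For $d=2$ and $d=1$ the FSD thresholds are $N^{1/2+o(1)}$ and $N^{1/3+o(1)}$.

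**Keywords:** Stochastic dominance, integrality gap, sample average approximation

## 1 Introduction

A stochastic dominance constraint (Dentcheva and Ruszczyński, 2003) admits only those decisions that a whole class of decision-makers would accept in place of a benchmark. Armbruster and Luedtke (2011) studied such constraints for vector outcomes. They formulated second-order dominance (SSD) as a linear program and first-order dominance (FSD) as a mixed-integer program. For equally likely scenarios, they also proved that the SSD set is the convex hull of the FSD set.

The convex hull theorem concerns the space of all outcome vectors, whereas a decision model can reach only a low-dimensional slice of that space. On the slice the relaxation may be poor, and the benchmark may be the only feasible point. The experiments of Armbruster and Luedtke suggest that the dimension of the slice matters: instances with 100 projects were easier than instances with 50. This leads to our question. *How many projects are needed before anything else dominates the benchmark, and how many before the SSD relaxation is tight?*

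We study their budget allocation model with $T$ independent, identically distributed Gaussian projects, $d$ possibly correlated objectives, and $N$ sampled scenarios. The benchmark is the equal allocation, $d$ is fixed, $T\to\infty$, and $T=o(N/\log N)$.

Our first contribution is to locate the number of projects at which the benchmark stops being the only feasible solution.

| Objectives | SSD | FSD |
|---|---|---|
| $d=1$ | at most $N^{o(1)}$ | $N^{1/3+o(1)}$ |
| $d=2$ | at most $N^{o(1)}$ | $N^{1/2+o(1)}$ |
| $d\ge3$ | $\Theta(N^{1-2/d})$ | $\Theta(N^{1-1/d})$ |

Our second contribution is to determine the strength of the relaxation. Far above its threshold, each problem improves on the benchmark by $(1+o(1))\sqrt T/(\tau N)$, with the same explicit constant $\tau$. For $d\ge3$ and $T\gg N^{1-2/d}$, the fraction of the SSD improvement that is unattainable under FSD has order $\min\{1,N^{1-1/d}/T\}$, up to an additive $o(1)$. This expression decreases with the number of projects and increases with the number of objectives, in line with the reported experiments.

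We know of no earlier threshold or asymptotic gap for these problems. Noyan et al. (2006) study the SSD relaxation of scalar FSD constraints. Post (2003) and Kuosmanen (2004) test whether a given portfolio is dominated in a sample. Hu et al. (2012) analyze sampling for scalarized dominance constraints with a tolerance, and Light (2026) weakens the multivariate order itself. Integrality gaps of random programs have been studied for 0/1 programs with few constraints (Dyer and Frieze, 1989; Borst et al., 2023).

The closest probabilistic results compare two independent random objects, with no decision to optimize. They include up-right matching (Karp et al., 1984; Leighton and Shor, 1989), where the rate $N^{1-1/d}$ also occurs, and comparability of random permutations (Christo and Michelen, 2026). Amelunxen et al. (2014) express convex feasibility thresholds through the statistical dimension of a cone, which Han et al. (2019) estimate for the isotonic cone. That theory does not cover the nonconvex FSD constraint.

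In §2 we define the model and prove two bounds on the objective. We treat SSD in §3 and FSD in §4, and conclude in §5. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem definition and assumptions

For lists $w=(w_j)$ and $y=(y_j)$ of $N$ vectors in $\mathbb R^d$, write $w\succeq_1y$ if $\sum_ju(w_j)\ge\sum_ju(y_j)$ for all nondecreasing $u:\mathbb R^d\to\mathbb R$. Write $w\succeq_2y$ if this holds for all nondecreasing concave $u$. By Theorem 7 of Armbruster and Luedtke (2011), $w\succeq_1y$ if and only if some permutation $\pi$ has $w_j\ge y_{\pi(j)}$ for all $j$.

Let $R_t^j\in\mathbb R^d$ be the reward rate of project $t$ in scenario $j$. For $\ell=1,2$, the problem is

$$
\begin{aligned}
\mathrm{OPT}_\ell:=\max_{x\ge0,\ \mathbf 1\cdot x=1}\quad&\frac1N\sum_{j=1}^N\sum_{t=1}^Tx_t\,v\cdot R_t^j\\
\text{s.t.}\quad&\Big(\sum_tx_tR_t^j\Big)_j\succeq_\ell\Big(\frac1T\sum_tR_t^j\Big)_j .
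\end{aligned}\tag{1}
$$

Let $\mathrm{OPT}_0$ be the objective value of the benchmark $x=\mathbf 1/T$.

**Assumptions.** Throughout, the $R_t^j$ are independent $\mathcal N(\mu,\Sigma)$ vectors. The dimension $d$, the positive definite matrix $\Sigma$ and the nonzero weight vector $v\ge0$ are fixed. Limits are taken as $N\to\infty$ with

$$T\to\infty,\qquad T\log N/N\to0.\tag{2}$$

By rescaling the objectives and $v$, we may assume that $\Sigma$ has unit diagonal.

**Notation and conventions.** Let $\gamma=\mathcal N(0,\Sigma)$ and $G\sim\gamma$. For $y\in\mathbb R^d$ put $|y|^2=y^\top\Sigma^{-1}y$, so that $\|y\|_\infty\le|y|$. For a list $g$ put $\|g\|^2=\sum_j|g_j|^2$. The abbreviation *whp* means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability. Positive constants $c,C$ may change from line to line. They depend only on $d,\Sigma,v$ and the exponents fixed below.

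### 2.2 A utility function

One utility function will supply both the upper bound and the nearly optimal allocation. Define

$$\phi(y):=\min_{p\ge\tau v}\ \big\{\tfrac12p^\top\Sigma p+p\cdot y\big\},\qquad\text{where }\tau>0\text{ solves }\mathbb E[\phi(G)]=0.\tag{3}$$

As a function of $\tau$, the expectation is finite, convex, negative at zero, and tends to infinity. Hence $\tau$ exists and is unique. For $\Sigma=I$ and $v=\mathbf 1$ we have $\tau\approx0.4707$ in every dimension.

Let $a(y)$ be the minimizer in (3). As the solution of a strictly convex parametric quadratic program, it is continuous and piecewise affine, with finitely many polyhedral pieces. Moreover, $\phi$ is concave and $\nabla\phi=a\ge\tau v$. Thus

$$u(y):=\phi(y)-\tau v\cdot y$$

is nondecreasing and concave. The optimality conditions are $\Sigma a(y)+y\ge0$ and $(a(y)-\tau v)\cdot(\Sigma a(y)+y)=0$. With $q:=\mathbb E[a(G)^\top\Sigma a(G)]>0$, these conditions and (3) give

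$$\mathbb E[G\cdot a(G)]=-q/2,\qquad\tau\,\mathbb E[v\cdot\Sigma a(G)]=q/2.\tag{4}$$

Fix a sufficiently large negative multiple $y_0$ of $\Sigma\mathbf 1$. Then $a(y)=-\Sigma^{-1}y$ near $y_0$, and

$$\nabla u(y)\ge\mathbf 1,\qquad\nabla^2u(y)=-\Sigma^{-1}\qquad\text{for }|y-y_0|\le2.\tag{5}$$

We measure the improvement over the benchmark by

$$V_\ell:=\frac{\tau N}{\sqrt T}\,(\mathrm{OPT}_\ell-\mathrm{OPT}_0),\qquad\text{so that }0\le V_1\le V_2.$$

### 2.3 A change of variables

Put $z=\sqrt T(x-\mathbf 1/T)\in\mathbf 1^\perp$, and let $r$ always denote the Euclidean norm of $z$. Define

$$y_j=T^{-1/2}\sum_t(R_t^j-\mu),\qquad D_j(z)=\sum_tz_t(R_t^j-\mu),\qquad w_j=y_j+D_j(z).$$

The $y_j$ are independent with law $\gamma$. The linear map $D:z\mapsto(D_j(z))_j$ is independent of them, and in orthonormal bases it is a standard Gaussian $dN\times(T-1)$ matrix.

Call $z$ *$\ell$-feasible* if $w\succeq_\ell y$, and put

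$$\Gamma(z)=\sum_jv\cdot D_j(z),\qquad S(z)=\sum_j\big(u(w_j)-u(y_j)\big).$$

Both are nonnegative for feasible $z$. The value $V_\ell$ is the maximum of $\tau\Gamma(z)/T$ over the $\ell$-feasible $z$ with $z\ge-\mathbf 1/\sqrt T$.

**Lemma 1.** *The following hold uniformly in $z$.*

1. *Whp, $\|D(z)\|\le2\sqrt{dN}\,r$.*
2. *For fixed Lipschitz $F:\mathbb R^d\to\mathbb R^d$,*
$$\Big|\sum_jF(y_j)\cdot D_j(z)\Big|\le(1+o_P(1))\sqrt{NT\,\mathbb E[F(G)^\top\Sigma F(G)]}\;r.$$
3. *For fixed bounded Lipschitz $\chi:\mathbb R^d\to\mathbb R$, an index set $J$ determined by $y$, and $r=1$,*
$$\sum_{j\in J}\chi(D_j(z))=|J|\,\mathbb E[\chi(G)]+o_P(N).$$

*Proof.* Claim 1 is the usual bound on the norm of a Gaussian matrix. In claim 2, given $y$, the supremum over $r=1$ equals $(\sum_jF(y_j)^\top\Sigma F(y_j))^{1/2}$ times the norm of a standard Gaussian vector in $\mathbb R^{T-1}$. The law of large numbers then applies. In claim 3, Hoeffding's inequality shows that for fixed $z$ and $\eta>0$ an error of $\eta N$ has probability exponentially small in $N$. By (2) the unit sphere has a $1/N$-net of size $e^{o(N)}$, and claim 1 extends the bound from the net to the sphere. □

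### 2.4 Two bounds on the objective

**Proposition 2.** *Whp, every 2-feasible $z$ satisfies*

$$r\le C\sqrt{T/N},\qquad\tau\Gamma(z)+S(z)\le\min\big\{C\sqrt{NT}\,r,\ (1+o_P(1))T\big\}.$$

*In particular, $V_2\le1+o_P(1)$.*

*Proof.* We have $\tau\Gamma+S=\sum_ja(y_j)\cdot D_j-B$, where

$$B=\sum_j\big[\phi(y_j)+a(y_j)\cdot D_j-\phi(w_j)\big]$$

has nonnegative terms. Fix $\eta,K>0$ and suppose $0<r\le\eta/K$. Suppose that $y_j$ lies in a piece on which $\nabla^2\phi=-H$, at distance more than $\eta$ from its boundary. Then the $j$th term is at least $r^2\chi_H(D_j(z/r))$, where

$$\chi_H(w)=\tfrac12w^\top Hw\,\min\{1,(K-|w|)^+\}.$$

Apply Lemma 1(3) to each piece, and then let $\eta\to0$ and $K\to\infty$. Gaussian integration by parts and (4) give $-\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi(G))=q/2$. Hence $B\ge(1-o_P(1))qNr^2/4$, uniformly for $r\le r_N:=(T/N)^{1/4}$. In this range Lemma 1(2) yields

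$$\tau\Gamma+S\le(1+o_P(1))\sqrt{qNT}\,r-(1-o_P(1))\,qNr^2/4.\tag{6}$$

Whp the right side is negative for $C\sqrt{T/N}<r\le r_N$. The 2-feasible set is convex and contains zero, so all of its points have $r\le C\sqrt{T/N}$. Finally, the maximum over $r$ of the right side of (6) is $(1+o_P(1))T$. □

For the lower bound, put $\beta=1-1/d$ if $d\ge3$, and fix any $\beta\in(1/2,1)$ if $d\le2$. Fix $\alpha$ with $(1-\beta)/2<\alpha<1/4$. Given a constant $\theta\in[1/4,1)$ and a deterministic sequence $\delta=\delta(N)>0$, define

$$s=\frac{2\theta T}{qN},\quad\varepsilon^2=2s-s^2,\quad y_j'=(1-s)y_j+\varepsilon\xi_j,\quad\delta_j=\delta e^{\alpha|y_j|^2},\tag{7}$$

where the $\xi_j$ are i.i.d. with law $\gamma$ and independent of $y$. Thus $y'$ is a second sample from $\gamma$, close to $y$. Note that $c\sqrt{T/N}\le\varepsilon\le C\sqrt{T/N}$, with constants independent of $\theta$.

**Proposition 3.** *There is $c_1>0$, independent of $\theta$, with the following property. Suppose that $\delta\le c_1(1-\sqrt\theta)T/N$ and that whp*

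$$(y_j'+\delta_j\mathbf 1)_j\succeq_\ell y.\tag{8}$$

*Then $V_\ell\ge\theta-o_P(1)$.*

*Proof.* As in the Hebb rule for the perceptron, we correlate the projects with a target displacement. The target is $g_j=s\Sigma a(y_j)+\delta_j\mathbf 1$. Since $\alpha<1/4$, the variable $e^{2\alpha|G|^2}$ is integrable. For small $c_1$, the law of large numbers gives whp

$$\|g\|\le(\sqrt\theta+o_P(1))\,\varepsilon\sqrt T+C\delta\sqrt N\le\Big(\frac{1+\sqrt\theta}2+o_P(1)\Big)\varepsilon\sqrt T.\tag{9}$$

Let $\hat g=g/\|g\|$, let $\Pi$ be the orthogonal projection onto $\hat g^\perp$, and let $\zeta=D^*\hat g$, where $D^*$ is the adjoint. Given $y$, the vector $\zeta$ is standard Gaussian in $\mathbf 1^\perp$ and independent of $\Pi D$.

Take an independent standard normal variable $\omega$. Draw $z$ uniformly from the points of the sphere $r=\varepsilon$ that satisfy

$$\zeta\cdot z=\|g\|+\varepsilon\omega.$$

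By (9) such points exist whp. If there are none, draw $z$ from the whole sphere.

Given $(y,\zeta,\omega,z)$, the vector $\Pi D(z)/\varepsilon$ is standard Gaussian in $\hat g^\perp$. Hence $\xi:=\omega\hat g+\Pi D(z)/\varepsilon$ has the distribution required in (7). Whp $D(z)=g+\varepsilon\xi$. Since $\Sigma a(y_j)\ge-y_j$, we then have $w_j\ge y_j'+\delta_j\mathbf 1$ for all $j$, so $z$ is $\ell$-feasible whp.

By rotation invariance, $z$ is uniform on its sphere. Thus whp $\max_t|z_t|\le C\varepsilon\sqrt{\log T/T}=o(T^{-1/2})$, and the allocation is nonnegative. Finally, (4) gives

$$\tau\Gamma(z)\ge\tau s\sum_jv\cdot\Sigma a(y_j)+\tau\varepsilon\sum_jv\cdot\xi_j=(\theta+o_P(1))T.\qquad\square$$

## 3 The threshold for second-order stochastic dominance

To apply Proposition 3 we need the size of the shift in (8). The following lemma is proved in Appendix B.

**Lemma 4.** *Let $d\ge1$. There is a constant $K$, independent of $\theta$, such that (8) holds whp for $\ell=2$ and $\delta=K\varepsilon N^{\beta-1}$.*

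**Theorem 5.** *Under the assumptions of §2.1, there are $c,C>0$ such that the following hold.*

1. *If $d\ge3$ and $T\le cN^{1-2/d}$, then whp the benchmark is the only SSD-feasible allocation, even without the constraint $x\ge0$.*
2. *If $d\ge3$ and $T\ge CN^{1-2/d}$, then $V_2\ge1/4-o_P(1)$.*
3. *We have $V_2\to1$ in probability if $d\ge3$ and $T/N^{1-2/d}\to\infty$, or if $d\le2$ and $T\ge N^\eta$ for a fixed $\eta>0$.*

*Proof.* By Lemma 4, Proposition 3 applies whenever $T\ge CN^{2\beta-1}/(1-\sqrt\theta)^2$. Taking $\theta=1/4$ proves claim 2. Taking $\theta$ close to 1, and $\beta$ close to $1/2$ if $d\le2$, proves claim 3 in view of Proposition 2.

For claim 1, put $h=N^{-1/d}$. Let $J$ consist of the indices $j$ with $|y_j-y_0|\le1$ and $\|y_i-y_j\|_\infty>2h$ for all $i\ne j$. Each index belongs to $J$ with probability at least $c$, and moving one sample point changes $|J|$ by at most $C$. By the bounded differences inequality, $|J|\ge cN$ whp.

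Choose a smooth function $\psi$ supported in $(-1,1)^d$, with $\nabla\psi(0)$ equal to the first unit vector. Given a 2-feasible $z$, let $D_{j1}$ be the first coordinate of $D_j(z)$ and set

$$\tilde u(y)=u(y)-c_0h^2\sum_{j\in J}\operatorname{sign}(D_{j1})\,\psi\Big(\frac{y-y_j}h\Big).$$

The perturbations have disjoint supports inside the ball in (5), and each support contains only one sample point. For a small constant $c_0$, the function $\tilde u$ is therefore nondecreasing and concave. Consequently,

$$0\le\sum_j\big(\tilde u(w_j)-\tilde u(y_j)\big)\le\sum_j\nabla u(y_j)\cdot D_j-c_0h\sum_{j\in J}|D_{j1}|\le\big(C\sqrt{NT}-cNh\big)r.$$

The last step holds whp for all $z$, by Lemma 1(2) and by Lemma 1(3) with $\chi(w)=\min\{|w_1|,1\}$. If $T/(Nh^2)$ is small enough, this forces $r=0$. □

## 4 The threshold for first-order stochastic dominance

### 4.1 The cost of matching scenarios

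An FSD solution other than the benchmark must rematch the scenarios. Its outcomes cannot all lie close to benchmark outcomes, so it has a surplus of utility. By Proposition 2, this surplus is subtracted from the objective.

**Lemma 6.** *Let $d\ge1$. Whp, every 1-feasible $z\ne0$ satisfies $r>N^{-1/d}$ and $S(z)\ge cN^{1-1/d}$.*

*Proof.* Put $h=N^{-1/d}$, $\kappa=\frac15\Pr[|G-y_0|\le1]$ and $t(z)=c_0\min\{r,h\}$. Let $\nu(z,t)$ be the size of a largest matching among the pairs $(i,j)$ with $\|w_j-y_i\|_\infty\le t$.

Fix $z\ne0$. A pair $(i,j)$ is within distance $4t(z)$ with probability at most $Cc_0^d$ if $i=j$, and at most $Cc_0^d/N$ otherwise. Thus $\mathbb E[\nu(z,4t(z))]\le\kappa N$ for small $c_0$. The pairs $(y_j,w_j)$ are independent, and changing one of them changes $\nu$ by at most 2. Hence

$$\Pr[\nu(z,4t(z))>2\kappa N]\le e^{-\kappa^2N/2}.$$

Take a union bound over an $N^{-7}$-net of the shell $N^{-5}\le r\le1$, which has size $e^{o(N)}$. Replacing $z$ by the nearest net point $z'$ moves each $w_j$ by at most $t(z)$, by Lemma 1(1). Also $t(z)\le2t(z')$. Therefore whp

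$$\nu(z,t(z))\le2\kappa N\qquad\text{whenever }N^{-5}\le r\le1.\tag{10}$$

Now let $z\ne0$ satisfy $w_j\ge y_{\pi(j)}$ for all $j$. Proposition 2 gives $r\le C\sqrt{T/N}\le1$. The permutation $\pi$ is not the identity, since otherwise every positive multiple of $z$ would be feasible. Moreover,

$$\sum_j\|w_j-y_{\pi(j)}\|_1=\sum_j\mathbf 1\cdot D_j\le CNr,$$

so two distinct sample points are within distance $CNr$. Whp all sample points are at least $N^{-3}$ apart. Hence $r\ge N^{-5}$, and (10) applies.

Whp at least $4\kappa N$ indices have $|y_j-y_0|\le1$. Since $\|D(z)\|^2\le CT$, all but $o(N)$ of them have $|w_j-y_0|\le2$. By (10), at least $\kappa N$ of these also have $\|w_j-y_{\pi(j)}\|_\infty>t(z)$. For each such index, concavity and (5) give

$$u(w_j)-u(y_{\pi(j)})\ge\nabla u(w_j)\cdot(w_j-y_{\pi(j)})\ge t(z).$$

For all other indices this difference is nonnegative. Thus $S(z)\ge\kappa c_0N\min\{r,h\}$. Proposition 2 gives $S(z)\le C\sqrt{NT}\,r=o(Nr)$, so $r>h$, and both claims follow. □

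Conversely, a shift on the scale of the spacing between sample points suffices when $d\ge3$. The proof is in Appendix C.

**Lemma 7.** *Let $d\ge2$. There is a constant $K$, independent of $\theta$, such that (8) holds whp for $\ell=1$ and $\delta=KN^{\beta-1}$.*

### 4.2 The optimal value and the gap

**Theorem 8.** *Let $d\ge2$. Under the assumptions of §2.1, there are $c,C>0$ such that the following hold.*

1. *If $T\le cN^{1-1/d}$, then whp the benchmark is the only FSD-feasible allocation, even without the constraint $x\ge0$.*
2. *If $d\ge3$, then*
$$1-\frac{CN^{1-1/d}}T-o_P(1)\ \le\ V_1\ \le\ \Big(1-\frac{cN^{1-1/d}}T\Big)^++o_P(1).$$
3. *If $d=2$ and $T\ge N^{1/2+\eta}$ for a fixed $\eta>0$, then $V_1\to1$ in probability.*

*Proof.* By Proposition 2 and Lemma 6, whp every 1-feasible $z\ne0$ satisfies

$$0\le\tau\Gamma(z)\le(1+o_P(1))T-2cN^{1-1/d}$$

for a suitable $c$. This proves claim 1 and the upper bounds.

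For the lower bounds, pass to a subsequence along which $KN^\beta/(c_1T)$ has a limit $k\in[0,\infty]$. If $k<1/2$, Lemma 7 and Proposition 3 apply to every $\theta\in[1/4,(1-k)^2)$. Hence $V_1\ge1-2k-o_P(1)$. If $k\ge1/2$, this bound is trivial. Claim 2 follows, and so does claim 3 on choosing $\beta<1/2+\eta$. □

The linear programming relaxations of formulations FSD2 and FSD3 of Armbruster and Luedtke have value $\mathrm{OPT}_2$, by their Theorems 6 and 7. To obtain a gap that does not depend on $\mu$, we measure it relative to the improvement over the benchmark:

$$\mathrm{gap}:=\frac{\mathrm{OPT}_2-\mathrm{OPT}_1}{\mathrm{OPT}_2-\mathrm{OPT}_0}=1-\frac{V_1}{V_2}.$$

Theorems 5 and 8 give the following.

**Corollary 9.** *Under the assumptions of §2.1, let $d\ge3$ and $T/N^{1-2/d}\to\infty$. Then the gap is defined whp, and*

$$\min\Big\{1,\frac{cN^{1-1/d}}T\Big\}-o_P(1)\ \le\ \mathrm{gap}\ \le\ \frac{CN^{1-1/d}}T+o_P(1).$$

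*If also $T\le cN^{1-1/d}$, then whp the gap is exactly 1.*

If $\Sigma$ is diagonal, then $u$ is separable, so Proposition 2 holds under component-wise SSD. This is the weakest of the six relations in Figure 1 of Armbruster and Luedtke, and FSD is the strongest. Thus, for diagonal $\Sigma$, all six give the same asymptotic improvement whenever $V_1\to1$.

### 4.3 The scalar case

With one objective, the cost of matching comes from fluctuations on a scale larger than the spacing of the points, and the exponent changes. The proof is in Appendix D.

**Theorem 10.** *Under the assumptions of §2.1, let $d=1$ and fix $\eta>0$. If $T\le N^{1/3-\eta}$, then whp the benchmark is the only FSD-feasible allocation. If $T\ge N^{1/3+\eta}$, then $V_1\to1$ in probability.*

## 5 Concluding remarks

In the i.i.d. Gaussian model, the SSD relaxation passes from a gap of 100% to a vanishing gap as projects are added, although it is always the convex hull of the FSD constraint in outcome space.

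The thresholds also have a statistical meaning. Under the true distribution all allocations have the same mean and the benchmark has the least variance, so the benchmark is the only feasible solution. Any improvement in (1) is therefore due to sampling. Within the regime (2) and for $d\ge3$, excluding all such solutions takes order $T^{d/(d-1)}$ scenarios under FSD and order $T^{d/(d-2)}$ under SSD.

Our model is narrower than the experiments of Armbruster and Luedtke, which use unequal means, correlated projects and a lowered benchmark. We have not determined the constants in the thresholds, or the factors $N^{o(1)}$ for $d\le2$. Our results also concern the relaxation bound, and do not bound the size of a branch-and-bound tree.

## A Common estimates

Write $y_j'=M_j+\sigma G_j$ and $y_j=M_j-\sigma G_j$, where $\sigma=\sqrt{s/2}\le\varepsilon$. Then $M_j\sim\mathcal N(0,(1-s/2)\Sigma)$ and $G_j\sim\gamma$ are independent. Whp $|G_j|\le2\sqrt{\log N}$ for all $j$, and hence

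$$|y_j'-y_j|\le\bar\varepsilon:=4\varepsilon\sqrt{\log N}\le1\qquad\text{for all }j.\tag{11}$$

Partition $\mathbb R^d$ into cubes $Q=k+[0,1)^d$, $k\in\mathbb Z^d$, and put $\rho_Q=\inf_{y\in Q}|y|$. On $Q$, the densities of $y_j$, $y_j'$ and $M_j$ are at most $\lambda_Q/N$, where $\lambda_Q=CNe^{-\rho_Q^2/2}$. Fix $b$ with

$$1/2-\alpha<b<\beta/2.$$

Suppose that random variables $\Delta_Q\ge0$ satisfy

$$\mathbb E[\Delta_Q]\le C\lambda_Q^\beta,\qquad\operatorname{Var}\Delta_Q\le CN.\tag{12}$$

Then whp

$$\sum_Qe^{b\rho_Q^2}\Delta_Q\le CN^\beta.\tag{13}$$

Indeed, the sum has mean $O(N^\beta)$ because $b<\beta/2$. Since $\beta>1/2$, each term $N^{-\beta}e^{b\rho_Q^2}\,\mathbb E|\Delta_Q-\mathbb E\Delta_Q|$ tends to zero. Dominated convergence shows that their sum does too.

We use the following consequence of Bernstein's inequality (van der Vaart and Wellner, 1996, §2.2). Suppose that each of $X_1,\dots,X_n$, $n\ge2$, has variance at most $A^2$ and is a sum of independent centered terms bounded in absolute value by $B$. Then

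$$\mathbb E\max_i|X_i|\le C\big(A\sqrt{\log n}+B\log n\big).\tag{14}$$

## B Proof of Lemma 4

Choose $m$ with

$$\frac{1-\beta}\alpha<m<\frac{1-\beta}{1/2-b}.\tag{15}$$

The upper limit is less than 2. Call $Q$ *inner* if $\rho_Q^2\le m\log N$. Inner cubes have $\lambda_Q\ge N^c$.

**A local bound.** Let $G_j'=G_jI(|G_j|\le2\sqrt{\log N})$. For an inner cube $Q=k+[0,1)^d$, let $\mathcal F$ be the class of convex functions from $k+[-2,3]^d$ to $[0,1]$. These functions are $C$-Lipschitz on $Q^+=k+[-1,2]^d$. Define

$$\Delta_Q=\frac1\sigma\sup_{f\in\mathcal F}\sum_{j:M_j\in Q}\big[f(M_j+\sigma G_j')-f(M_j-\sigma G_j')\big],$$

and put $\Delta_Q=0$ for the other cubes. We verify (12). The variance bound follows from the Efron–Stein inequality, since the $j$th summand is at most $C\sigma|G_j|$ in absolute value.

For the mean, write $\lambda=\lambda_Q$ and $t=\max\{\sigma,\lambda^{\beta-1}\}$. For large $N$ we have $t|G_j'|\le1$. Put

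$$A(f)=\sum_{j:M_j\in Q}\big[f(M_j+tG_j')-f(M_j)\big].$$

We claim that, for $f,g\in\mathcal F$,

$$\mathbb E[A(f)]\le C\lambda t^2,\qquad\operatorname{Var}\big(A(f)-A(g)\big)\le C\lambda t^2\sup_{Q^+}|f-g|.\tag{16}$$

Both bounds use the fact that the slope of $f$ has total variation at most $C$ along every segment in $Q^+$. For the first, let $\|e\|_\infty\le1$. Integration along lines parallel to $e$ gives

$$\int_Q\big[f(y+e)+f(y-e)-2f(y)\big]\,dy\le C|e|^2.$$

The integrand is nonnegative and $G_j'$ is symmetric, so the first bound follows. For the second, integration by parts along coordinate lines gives

$$\int_{Q^+}\|\nabla(f-g)\|_2^2\le C\sup_{Q^+}|f-g|,$$

an elementary relative of an inequality of Delalande and Mérigot (2023). Now apply Cauchy–Schwarz along the segment from $M_j$ to $M_j+tG_j'$.

By Bronshtein (1976), uniformly bounded and uniformly Lipschitz convex functions on a cube have $\eta$-nets in the supremum norm of size $\exp(C\eta^{-d/2})$. Approximate $f$ on $Q^+$ by $f_i$ from a $4^{-i}$-net of $\mathcal F$, with $f_0=0$. Stop at the first $i_*$ with $2^{i_*}\ge\lambda^{1/d}$. Apply (14) and (16) to the differences $f_i-f_{i-1}$, and bound $f-f_{i_*}$ pointwise. This gives

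$$
\begin{aligned}
\mathbb E\sup_f|A(f)-\mathbb EA(f)|&\le C\sum_{i=1}^{i_*}\Big(t\sqrt\lambda\,2^{i(d/2-1)}+2^{i(d-2)}\Big)+C\lambda4^{-i_*}\\
&\le C(t\lambda^\beta+\lambda^{2\beta-1})\le Ct\lambda^\beta.
\end{aligned}
$$

For $d\le2$, the choice $\beta>1/2$ absorbs any logarithm.

If $t=\sigma$, apply this bound with $G_j'$ and with $-G_j'$. The means cancel, so $\mathbb E[\Delta_Q]\le C\lambda^\beta$. If $t>\sigma$, note that the chord slope of a convex function over $[-\sigma,\sigma]$ is at most its chord slope over $[0,t]$. Thus $\Delta_Q\le(2/t)\sup_fA(f)$, and $\mathbb E[\Delta_Q]\le C(\lambda^\beta+\lambda t)\le C\lambda^\beta$. This proves (12), and hence (13).

**Comparison with the shift.** Put $P_j=y_j'$ if $M_j$ lies in an inner cube, and $P_j=y_j$ otherwise. In the latter case, (11) and (15) give $\delta_j\ge\varepsilon N^c\ge2\bar\varepsilon$. So in both cases $y_j'+\delta_j\mathbf 1\ge P_j+\delta_j\mathbf 1/2$.

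Let $f:\mathbb R^d\to\mathbb R$ be nonincreasing and convex, and put $o_Q=f(k-2\cdot\mathbf 1)-f(k+3\cdot\mathbf 1)\ge0$. By (13), whp and simultaneously for all such $f$,

$$
\begin{aligned}
\sum_j\big[f(y_j'+\delta_j\mathbf 1)-f(y_j)\big]\le{}&C\varepsilon N^\beta\sum_{Q\text{ inner}}e^{-b\rho_Q^2}o_Q\\
&-\sum_j\big[f(P_j)-f(P_j+\delta_j\mathbf 1/2)\big].
\end{aligned}\tag{17}
$$

The terms of the last sum are nonnegative. Assign to each inner cube $Q$ the indices with $M_j\in Q-4\cdot\mathbf 1$. No index is assigned twice. By Chernoff's bound, whp each inner cube receives at least $cNe^{-\rho_Q^2/2-C\rho_Q}$ indices. Here we use $m<2$ and $s\log N\to0$.

An index assigned to $Q$ has $P_j\le k-2\cdot\mathbf 1$ and $P_j+8\cdot\mathbf 1\ge k+3\cdot\mathbf 1$. By convexity and monotonicity, its term is at least $\min\{\delta_j/16,1\}\,o_Q$. The indices assigned to $Q$ therefore contribute at least

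$$c\,o_Q\,e^{-C\rho_Q}\min\big\{K\varepsilon N^\beta e^{(\alpha-1/2)\rho_Q^2},\ Ne^{-\rho_Q^2/2}\big\}.$$

This is at least $C\varepsilon N^\beta e^{-b\rho_Q^2}o_Q$. For the first entry of the minimum, use $\alpha-1/2>-b$ and take $K$ large. For the second, use $(1/2-b)m<1-\beta$ and take $N$ large. Thus (17) is nonpositive for every $f$, which proves the lemma. □

## C Proof of Lemma 7

**A local bound.** An *upper set* is a Borel set $U$ with $U+\mathbb R^d_+\subseteq U$. Write $e(A)=\#\{j:y_j\in A\}-N\gamma(A)$, and define $e'$ in the same way from $y'$. Put

$$\Delta_Q=\sup_U|e(U\cap Q)|+\sup_U|e'(U\cap Q)|,$$

with suprema over upper sets. Bounded differences give the variance bound in (12). For the mean, write $\lambda=\lambda_Q$. If $\lambda\le1$, then $\mathbb E[\Delta_Q]\le4\lambda\le4\lambda^\beta$. If $\lambda>1$, we use the classical chaining argument for monotone sets (see Dudley, 1982).

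Let $U_0=Q$. For $i\ge1$, let $U_i$ be the union of the half-open dyadic subcubes of $Q$ of side $2^{-i}$ that meet $U$. Each diagonal of the grid in direction $\mathbf 1$ contains at most one subcube meeting both $U$ and its complement. Hence $U_i\setminus U$ has volume at most $d2^{-i}$. Each two-dimensional slice of the grid set $U_i$ is a staircase, so there are at most $\exp(C2^{i(d-1)})$ possibilities for $U_i$. Also $U_i$ determines $U_{i-1}$.

With $i_*$ as in Appendix B,

$$e(U\cap Q)\le e(Q)-\sum_{i=1}^{i_*}e(U_{i-1}\setminus U_i)+d\lambda2^{-i_*}.$$

By (14), the expected supremum is at most

$$\sqrt\lambda+C\sum_{i=1}^{i_*}\Big(\sqrt{\lambda2^{i(d-2)}}+2^{i(d-1)}\Big)+d\lambda2^{-i_*}\le C\lambda^\beta.$$

The same argument applies to complements of upper sets, and $-e(U\cap Q)=e(Q\setminus U)-e(Q)$. It also applies to $e'$. This proves (12), and hence (13).

Let $U$ be a nonempty proper upper set, and put $R=\inf_{y\in\partial U}|y|$. Either $U$ or its complement misses the ball $|y|<R$, and $e(U)=-e(U^c)$. Summing over the cubes that meet that set, (13) gives whp, for all $U$,

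$$|e(U)|+|e'(U)|\le CN^\beta e^{-bR^2+CR}.\tag{18}$$

**Hall's condition.** By Hall's theorem, it suffices to prove

$$\#\{j:y_j'+\delta_j\mathbf 1\in U\}\ge\#\{j:y_j\in U\}\tag{19}$$

for every nonempty union $U$ of orthants $y_i+\mathbb R^d_+$. Put $L=1+|\mathbf 1|$ and $t=\delta\exp(\alpha((R-L)^+)^2)$. Then $\delta_j\ge t$ whenever $y_j$ is within distance $L$ of $\partial U$.

Suppose first that $t\ge\bar\varepsilon$, and let $y_j\in U$. If $y_j'\in U$, then $y_j'+\delta_j\mathbf 1\in U$. Otherwise the segment from $y_j$ to $y_j'$ meets $\partial U$. Then $\delta_j\ge\bar\varepsilon$, and (11) gives $y_j'+\delta_j\mathbf 1\ge y_j$. So (19) holds.

Now suppose that $t<\bar\varepsilon\le1$, and put $U'=U-t\mathbf 1\supseteq U$. If $y_j'\in U'\setminus U$, then $y_j$ is within distance $L$ of $\partial U$, so $y_j'+\delta_j\mathbf 1\in U$. It therefore suffices to show that

$$\#\{j:y_j'\in U'\}-\#\{j:y_j\in U\}=N\gamma(U'\setminus U)+e'(U')-e(U)\ge0.\tag{20}$$

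Choose $y_*\in\partial U$ with $|y_*|=R$. Every point $y$ with $\|y-y_*\|_\infty\le1$ satisfies $y-2\cdot\mathbf 1\notin U$ and $y+\mathbf 1\in U$. So the line through $y$ in direction $\mathbf 1$ meets $U'\setminus U$ in a segment of Euclidean length $t\sqrt d$, within a bounded distance of $y_*$. By Fubini's theorem,

$$N\gamma(U'\setminus U)\ge cNt\,e^{-R^2/2-CR}\ge cKN^\beta e^{(\alpha-1/2)R^2-CR}.$$

The boundary of $U'$ is at distance at least $R-|\mathbf 1|$ from the origin. Hence (18) bounds the other two terms of (20) by $CN^\beta e^{-bR^2+CR}$. Since $\alpha-1/2>-b$, a sufficiently large $K$ proves (20) for all $R$. □

## D Proof of Theorem 10

**Few projects.** Let $T\le N^{1/3-\eta}$, and define

$$E(z)=\int_{\mathbb R}\Big|\sum_j\big(I(y_j\le y)-I(w_j\le y)\big)\Big|\,dy.$$

If $z$ is 1-feasible, the inner sum is nonnegative, so $E(z)=\sum_jD_j=\Gamma(z)/v$. By Proposition 2 and Lemma 6, whp every 1-feasible $z\ne0$ satisfies

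$$1/N\le r\le C\sqrt{T/N},\qquad E(z)\le C\sqrt{NT}\,r.\tag{21}$$

Fix any $z$ in this shell. For $y\in[0,1]$, the summands are independent and take each of the values $\pm1$ with probability between $cr$ and $Cr$. Their centered sum has variance of order $Nr$ and fourth moment at most $C(Nr)^2$. Hölder's inequality and $\mathbb E|X|\ge\frac12\mathbb E|X-\mathbb EX|$ give $\mathbb E[E(z)]\ge c\sqrt{Nr}$.

The $j$th summand has $L^1$ norm $|D_j|$. Hence the $j$th martingale difference of $E(z)$ is at most $|D_j|+\mathbb E|D_j|$ in absolute value, and is conditionally sub-Gaussian with parameter $Cr$. It follows that $E(z)\ge c\sqrt{Nr}$ except with probability $e^{-c/r}\le e^{-c\sqrt{N/T}}$.

Since $T\log N=o(\sqrt{N/T})$, we may take a union bound over an $N^{-2}$-net of the shell. By Lemma 1(1), $E$ is $CN$-Lipschitz, so whp $E(z)\ge c\sqrt{Nr}$ throughout the shell. Together with (21), this gives $c/T\le r\le C\sqrt{T/N}$, which is impossible because $T^3=o(N)$.

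**Many projects.** We show that (8) holds whp for $\ell=1$ and $\delta=\sqrt\varepsilon\,N^{\beta-1}$. This suffices: $\delta=o(T/N)$ when $T\gg N^{(4\beta-1)/3}$, so Propositions 2 and 3 give the claim for $\beta$ close to $1/2$.

The reduction from (19) to (20) is valid for $d=1$. It leaves us to prove (20) for the sets $U=[y,\infty)$ with $y=y_i$ and $t<\bar\varepsilon$.

First fix a deterministic $y$ with $t<\bar\varepsilon$, and write $R=|y|$. Then $e^{\alpha R^2}\le N^{1-\beta+o(1)}$. In particular, factors $e^{CR}$ are $N^{o(1)}$, uniformly in $y$. The left side of (20) is a sum of independent variables with values in $\{-1,0,1\}$, and its mean is

$$\Lambda=N^{1+o(1)}\,t\,e^{-R^2/2}.$$

A summand can be nonzero only if $|y_j-y|\le2\bar\varepsilon$ or $|y_j'-y_j|>\bar\varepsilon$. The latter event has probability at most $N^{-2}$. So the variance is at most $N^{o(1)}\Lambda\bar\varepsilon/t+1/N$. Moreover,

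$$\Lambda\ge\frac{\Lambda t}{\bar\varepsilon}=N^{2\beta-1+o(1)}e^{-(1/2-2\alpha)R^2}\ge N^{1-(1-\beta)/(2\alpha)-o(1)}\ge N^c,$$

because $\alpha>(1-\beta)/2$. By Bernstein's inequality, the sum exceeds $\Lambda/2$ except with probability $\exp(-N^c)$.

Finally, condition on $(y_i,y_i')$ and apply this estimate with $y=y_i$ to the other $N-1$ pairs. The $i$th pair contributes at least $-1$. A union bound over $i$ completes the proof. □
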